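# What the monotonicity loss certifies: sharp stability estimates for neural network-based entropy closures

Claude

*Autonomous unpublished manuscript*

## Abstract

Schotthöfer, Xiao, Frank and Hauck close the Boltzmann moment system with a network that predicts Lagrange multipliers and is penalized for each pair of inputs on which it fails to be monotone. This work determines what a small mean penalty $L$ guarantees. On a convex body in dimension $d$, every bounded map lies within $CL^{1/(d+2)}$ in $L^1$, and within $CL^{1/(d+5)}$ in $L^2$, of an exactly monotone map. Both exponents are optimal. We find the optimal exponent for every $1\le p<\infty$ and every power of the penalty, without logarithmic losses or smoothness assumptions. We also find the optimal size of a validation batch: detecting an $L^2$ distance $\varepsilon$ from monotonicity takes $\Theta(\varepsilon^{-(d+3)/2})$ samples. A second pairwise penalty certifies proximity to the gradient of a convex entropy at the same optimal rates.

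## 1 Introduction

Moment methods reduce kinetic equations, such as those of radiative and neutron transport, to systems of balance laws. The minimal entropy closure [1] makes these systems hyperbolic and entropy dissipative, but it requires a convex optimization in every grid cell and time step. Neural network surrogates are designed to avoid this cost while retaining the convexity behind these properties.

Some surrogates impose structure through the architecture, as in [2, 3, 4]. Others impose it through a penalty. The authors of [5] penalize an indefinite Hessian at the training points, and the authors of [6] learn monotone operators for imaging by penalizing the spectrum of the Jacobian. In [2], a network $G$ that maps moments to multipliers is trained with the *monotonicity loss*

$$
L=\frac1{n^2}\sum_{i,j=1}^n \operatorname{ReLU}\big(-(G(x_i)-G(x_j))\cdot(x_i-x_j)\big).
$$

Validation values between $10^{-16}$ and $10^{-13}$ are reported there, and monotonicity is said to hold empirically. This raises a question that appears not to have been studied: *how far from a monotone map can a network be if its monotonicity loss is small?* The difficulty is that only very few pairs may witness the defects of a map.

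Two lines of earlier work come closest. In property testing, the distance to monotonicity of a scalar function on an ordered set is related to matchings of violating pairs [7], and $L^p$ distances are treated in [8]. That notion of monotonicity agrees with ours only for $d=1$, where [8] gives the testing rate $\varepsilon^{-p}$. In optimal transport, the authors of [9] rearrange vector fields by optimal involutions, and the authors of [10, 11] fit maximal monotone sets to probability measures using Fitzpatrick functions. These works describe optimal couplings, whereas the loss uses independent pairs. We know of no earlier rate for $d\ge2$.

The aim of this work is a sharp answer in every dimension. We borrow the idea of matching violating pairs, in the form of a transport problem, and assign a center to each matched pair. Two pairs with nearby centers generate further violations. Pairs with separated centers occupy disjoint regions in both moment space and multiplier space. A lower bound on the product of the two volumes then limits the number of such pairs.

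Section 2 recalls the closure and defines the penalties. Section 3 develops the tools for monotone sets. Section 4 proves the stability estimate (Theorem 1), the batch size bound (Theorem 2) and their optimality (Theorem 3). Section 5 discusses consequences for training.

## 2 Entropy closures and penalty functions

### 2.1 The reduced minimal entropy closure

Consider the equation $\partial_tf+\mathbf v\cdot\nabla_{\mathbf x}f=Q(f)$ on a bounded velocity set, and let $\langle\cdot\rangle$ denote integration in $\mathbf v$. For a polynomial basis $m=(1,m^r)$ with $m^r\in\mathbb R^d$, the reduced normalized moments are $u^r=\langle m^rf\rangle/\langle f\rangle$. The Maxwell–Boltzmann closure replaces $f/\langle f\rangle$ by

$$
f_\alpha=\frac{\exp(\alpha\cdot m^r)}{\langle\exp(\alpha\cdot m^r)\rangle},\qquad \alpha=\nabla h(u^r),
$$

where $h$ is the convex reduced entropy. The monotone closure of [2] uses $\alpha=G(u^r)$ instead. The derivative of the flux $\alpha\mapsto\langle\mathbf v\,mf_\alpha\rangle$ is a covariance of bounded functions. Hence the flux is globally Lipschitz, and all upper bounds below carry over to it.

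### 2.2 Monotonicity loss and convexity loss

From now on we write $x$ for $u^r$. Let $X\subset\mathbb R^d$ be compact and convex with nonempty interior. Let $\mu$ be a probability measure on $X$ whose density lies between two positive constants. Fix $M>0$, and let $B_M$ be the closed ball of radius $M$ about the origin. Constants $C$ depend only on these data and on the exponents $p,q$ below.

A *model* is a Borel map $(G,g):X\to B_M\times[-M,M]$. Here $G$ predicts the multiplier. The entropy prediction $g$ is used only by the second penalty, and we do not assume $G=\nabla g$. Put $z_x=(x,G(x),g(x))$. For $z=(x,y,s)$ and $z'=(x',y',s')$, define

$$
[z,z']=(x-x')\cdot(y-y'),\qquad b(z,z')=s+y\cdot(x'-x)-s'.
$$

The bracket is also used for points $(x,y)$ without a third entry. Note that

$$
b(z,z')+b(z',z)=-[z,z'].\tag{1}
$$

**Definition 1 (Losses and distances).** We consider two cases.

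* In the *monotone case*, $k(z,z')=-[z,z']$, and a map $F:\mathbb R^d\to B_M$ is *admissible* if it is monotone.
* In the *convex case*, $k(z,z')=\max\{b(z,z'),b(z',z)\}$, and $F:\mathbb R^d\to B_M$ is *admissible* if it is a selection of the subdifferential of a convex function.

In either case, for $0\le q<\infty$ and $1\le p<\infty$, set

$$
L_q=\iint k(z_x,z_{x'})_+^q\,d\mu(x)\,d\mu(x'),\qquad 
\operatorname{dist}_p=\inf_{F\text{ admissible}}\|G-F\|_{L^p(\mu)},
$$

where $t_+^0=\mathbf 1_{t>0}$. A pair with $k>0$ is a *violation*.

Admissible maps are continuous almost everywhere [12], and hence measurable. In the monotone case, $L_1$ is the population version of the loss of [2], where higher powers are also suggested. The number $L_0$ is the probability of a violation. Every statement in Section 4 applies to both cases.

## 3 Monotone approximation of nearly monotone data

### 3.1 Monotone graphs and the gap function

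A set $A\subset\mathbb R^d\times\mathbb R^d$ is monotone if $[a,a']\ge0$ for all $a,a'\in A$. We use the following standard facts [13].

* A maximal monotone set is closed, and $(x,y)\mapsto x+y$ maps it bijectively onto $\mathbb R^d$ (Minty).
* The subdifferential of a finite convex function is maximal monotone.
* If $A$ is maximal monotone with domain $\mathbb R^d$ and $N_X$ is the normal cone of $X$, then $A+N_X$ is maximal monotone (Rockafellar).

A *bounded graph* is a maximal monotone set $A\subset\mathbb R^d\times B_M$ with domain $\mathbb R^d$. The *gap function* of a maximal monotone set is

$$
\Gamma_A(z)=\sup_{a\in A}\big(-[z,a]\big)\ge 0 .
$$

This is the Fitzpatrick function [14] minus $x\cdot y$, and it vanishes exactly on $A$. The first lemma is a variant of the Debrunner–Flor extension argument [15].

**Lemma 1.** *Let $K$ be a family of points of $\mathbb R^d\times B_M$, and let $\psi:K\to[0,\infty)$ satisfy $-[z,z']\le\psi(z)+\psi(z')$. Then there is a bounded graph $A$ with $\Gamma_A\le\psi$ on $K$.*

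*Proof.* By Zorn's lemma, choose $A$ maximal among the monotone subsets of $\mathbb R^d\times B_M$ that satisfy $[z,a]\ge-\psi(z)$ for all $z\in K$, $a\in A$.

Fix $x\in\mathbb R^d$ and finitely many points $z_i=(x_i,y_i)$ of $K$ or $A$. Put $\psi_i=\psi(z_i)$ for the former and $\psi_i=0$ for the latter. For convex weights $w_i$ and $\bar y=\sum w_iy_i$,

$$
\sum_iw_i\big([(x,\bar y),z_i]+\psi_i\big)=\tfrac12\sum_{i,j}w_iw_j\big([z_i,z_j]+\psi_i+\psi_j\big)\ge0 .
$$

By the minimax theorem, some $y\in B_M$ satisfies $[(x,y),z_i]\ge-\psi_i$ for all $i$. By compactness, one $y$ works for all points of $K$ and $A$. Thus $(x,y)\in A$, and $A$ has full domain.

It remains to prove maximal monotonicity. Suppose $a'=(x',y')$ satisfies $[a',a]\ge0$ for all $a\in A$. Testing with a point of $A$ above $x'+y'$ gives $|y'|\le M$. Given $z=(x,y)\in K$ and $0<\epsilon<1$, take $a''=(x'+\epsilon(x-x'),y'')\in A$. Then

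$$
[z,a']\ge(x-x')\cdot(y-y'')=\frac{[z,a'']}{1-\epsilon}\ge-\frac{\psi(z)}{1-\epsilon}.
$$

Letting $\epsilon\to0$ and using the choice of $A$ gives $a'\in A$. ∎

The next lemma turns a small gap into a small error in the multiplier.

**Lemma 2.** *Let $F$ be a selection of a bounded graph $A$, and put $\Gamma(x)=\Gamma_A(z_x)$. Let $r,\Lambda>0$ and $p_*=2r/(r+1)$. Then, with $C$ also depending on $r$,*

$$
\int_X|G-F|^{\max\{p_*,1\}}dx\le C\Lambda+C\int_X\min\{\Gamma/\Lambda,1\}^r\,dx .
$$

*Proof.* It suffices to estimate $t=(e\cdot(G-F))_+\le2M$ for each signed coordinate vector $e$. Let

$$
E=\{x\in X:\ t>0,\ \Gamma\le\tfrac12\Lambda t^{2-p_*}\}.
$$

Outside $E$ we have $t^{p_*}=(t^{2-p_*})^r\le C\min\{\Gamma/\Lambda,1\}^r$, which suffices because $t$ is bounded.

On $E$ put $\ell=\Lambda t^{1-p_*}$, and write $F_e=e\cdot F$. The definition of the gap gives $\ell\,(e\cdot G(x)-F_e(x+\ell e))\le\Gamma(x)$. Therefore

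$$
F_e(x+\ell e)-F_e(x)\ge t/2\qquad\text{on }E.\tag{2}
$$

Restrict to a line in direction $e$, identified with $\mathbb R$. On it, $F_e$ is nondecreasing with values in $[-M,M]$.

If $p_*\le1$, then $\ell\le\ell_0=\Lambda(2M)^{1-p_*}$, and (2) yields

$$
\int_Et\,dx\le2\int_{\mathbb R}\big(F_e(x+\ell_0)-F_e(x)\big)dx\le4M\ell_0 .
$$

If $p_*>1$, consider the sets $E_y=\{x\in E:\ t(x)/4\le y-F_e(x)\le t(x)/2\}$. By (2) they are empty for $|y|>M$. Let $x\le x'$ belong to $E_y$. Then $F_e(x')<y\le F_e(x+\ell(x))$, so $x'<x+\ell(x)$. Moreover,

$$
t(x')/4\le y-F_e(x')\le y-F_e(x)\le t(x)/2,
$$

so $\ell(x')\ge\ell(x)/2$. The integral of $1/\ell$ over $E_y\cap[x,\infty)$ is therefore at most $2$. As $x\in E_y$ was arbitrary, the same holds over $E_y$. Integration in $y$ gives $\int_Et/(4\ell)\,dx\le4M$, that is, $\int_Et^{p_*}dx\le16M\Lambda$.

Integrating over the lines that meet $X$ completes the proof. ∎

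### 3.2 A volume estimate for monotone sets

The following lemma plays the role that Mahler's lower bound on the volume product plays for convex bodies. It does not require $A$ to be a subdifferential.

**Lemma 3.** *Let $A$ be maximal monotone, $c\in A$ and $\tau>0$. Suppose that $S=\{a\in A:[a,c]\le\tau\}$ is bounded. Then there are points $c+(x_l,y_l)\in S$, $l=1,\dots,d$, with*

$$
|x_l\cdot y_j|\le\tau\quad\text{for all }l,j,\qquad |\det(x_1,\dots,x_d)\det(y_1,\dots,y_d)|\ge(\tau/4)^d .
$$

*Proof.* Translate and scale so that $c=0$ and $\tau=1$. For a symmetric positive definite matrix $P$, the set $\{(Px,P^{-1}y):(x,y)\in A\}$ is maximal monotone. By Minty's theorem, for each coordinate vector $e_l$ there is a unique $(x_l,y_l)\in A$ with

$$
Px_l+P^{-1}y_l=e_l .
$$

Since $x_l\cdot y_l\ge0$, both summands have norm at most $1$. Hence $|x_l\cdot y_j|\le1$. In particular $(x_l,y_l)$ lies in the compact set $S$, so by uniqueness it depends continuously on $P$.

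Let $U$ and $V$ be the matrices with columns $Px_l$ and $P^{-1}y_l$. Then $U+V=I$. We seek a zero of

$$
\Phi(P)=U+U^T-I=I-V-V^T .
$$

Let $|x|,|y|\le R$ on $S$, and fix $T>\max\{1,2\sqrt dR\}$. Let $\Pi$ be the Frobenius projection onto the compact convex set $\mathcal P=\{T^{-1}I\preceq P\preceq TI\}$. By Brouwer's theorem, $P\mapsto\Pi(P-\Phi(P))$ has a fixed point $P\in\mathcal P$. It satisfies

$$
\operatorname{tr}\big(\Phi(P)(P'-P)\big)\ge0\qquad\text{for all }P'\in\mathcal P.\tag{3}
$$

Suppose $Pe=Te$ for a unit vector $e$. Then $|e^TVe|\le\sqrt dR/T<1/2$, so $e^T\Phi(P)e>0$. This contradicts (3) for $P'=P-\epsilon ee^T$ with small $\epsilon>0$. If $Pe=T^{-1}e$, then $|e^TUe|<1/2$, and $P'=P+\epsilon ee^T$ gives a contradiction.

Thus $P$ is an interior point of $\mathcal P$, and $\Phi(P)=0$. Both $U$ and $V$ now have symmetric part $I/2$, so their singular values are at least $1/2$. Finally, the factors $\det P$ cancel in $\det U\det V$. ∎

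**Lemma 4.** *Let $A$ be a bounded graph and $\sigma>0$. Let finitely many points $c_i=(\xi_i,\zeta_i)\in A$ and numbers $\tau_i>0$ satisfy*

$$
B(\xi_i,\sigma\tau_i)\subset X,\qquad[c_i,c_j]>4(\tau_i+\tau_j)\quad(i\ne j).
$$

*Then there are disjoint simplices $X_i\subset X$ such that:*

1. *$\sum_i\tau_i^d/|X_i|\le C(d,M,\sigma)$;*
2. *if $z$ has its first entry in $X_i$ and $\Gamma_A(z)\le\tau_i$, then $[z,c_i]\le3\tau_i$.*

*Proof.* The maximal monotone set $A'=A+N_X$ contains every $c_i$. Let $a=(x,y+\nu)\in A'$, where $(x,y)\in A$ and $\nu\in N_X(x)$. Then

$$
[a,c_i]\ge(x-\xi_i)\cdot\nu\ge\sigma\tau_i|\nu| .
$$

Hence $\{a\in A':[a,c_i]\le\tau_i\}\subset X\times B_{M+1/\sigma}$.

Apply Lemma 3 to $(A',c_i,\tau_i)$. Write $a_l=c_i+(x_l,y_l)$ for $0\le l\le d$, with $x_0=y_0=0$. Consider the convex combinations $\bar a=\sum w_la_l$ with $w_0\ge1/2$. Let $X_i$ and $Y_i$ be the sets of their first and second entries. These are simplices with

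$$
X_i\subset X,\qquad Y_i\subset B_{M+1/\sigma},\qquad|X_i||Y_i|\ge\frac{\tau_i^d}{16^d(d!)^2}.\tag{4}
$$

The covariance of such a combination satisfies

$$
v=\sum_lw_l\,x_l\cdot y_l-\sum_{l,l'}w_lw_{l'}\,x_l\cdot y_{l'}\le\tfrac34\tau_i .
$$

Let $\bar a'$ be a combination belonging to $j\ne i$. Since $A'$ is monotone,

$$
[\bar a,\bar a']=\sum_{l,l'}w_lw'_{l'}[a_l,a'_{l'}]-v-v'\ge\tfrac14[c_i,c_j]-\tfrac34(\tau_i+\tau_j)>0 .
$$

So $\bar a$ and $\bar a'$ differ in both entries. Thus the $X_i$ are disjoint, and so are the $Y_i$. The first assertion follows from (4).

For the second, write the first two entries of $z$ as $c_i+(x,y)$, with $x=\sum w_lx_l$ and $w_0\ge1/2$. Since $\xi_i+x\in X$, we have $\Gamma_{A'}(z)\le\Gamma_A(z)\le\tau_i$. Testing with $a_l$ gives

$$
y\cdot(x_l-x)\le\tau_i+y_l\cdot(x_l-x)\le3\tau_i,\qquad 0\le l\le d .
$$

As $2x$ is a convex combination of $x_0,\dots,x_d$, we obtain $x\cdot y\le3\tau_i$. ∎

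### 3.3 The center of a pair

**Lemma 5.** *Each pair $\omega=(z_1,z_2)$ in $X\times B_M\times\mathbb R$ with $k(\omega)\ge0$ has a center $c(\omega)\in X\times B_M$ with the following properties. For every point $z$ and every further such pair $\omega'=(z_1',z_2')$,*

$$
\max_ik(z_i,z)\ge\tfrac14k(\omega)-[c(\omega),z]_+,\tag{5}
$$

$$
\max_{i,j}k(z_i,z'_j)\ge\tfrac14\big(k(\omega)+k(\omega')\big)-[c(\omega),c(\omega')]_+.\tag{6}
$$

*Moreover, if $k(z_1,z)+k(z_2,z)\le k(\omega)+2t$ with $t\ge0$, then*

$$
-[c(\omega),z]\le2t+\tfrac14k(\omega).\tag{7}
$$

*Proof.* In the monotone case, let $c=c(\omega)$ be the midpoint of $(x_1,y_1)$ and $(x_2,y_2)$. With $c'=c(\omega')$, expansion gives

$$
\tfrac12\sum_ik(z_i,z)=\tfrac14k(\omega)-[c,z],\qquad
\tfrac14\sum_{i,j}k(z_i,z_j')=\tfrac14\big(k(\omega)+k(\omega')\big)-[c,c'].
$$

In the convex case, order each pair so that $k(\omega)=b(z_1,z_2)$, and put $c=(x_2,y_1)$. Then

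$$
b(z_1,z)+b(z,z_2)=k(\omega)-[c,z],\qquad
b(z_1,z_2')+b(z_1',z_2)=k(\omega)+k(\omega')-[c,c'].
$$

In each case the first identity implies (5) and (7), and the second implies (6). ∎

## 4 The penalty and the distance to admissible maps

### 4.1 The main estimate

For $q\ge0$ and $p\ge1$, put

$$
r=\frac{d+2q}3,\qquad p_*=\frac{2r}{r+1},\qquad
\kappa(p,q)=\max\Big\{d+2q,\ \frac p2(d+2q+3)\Big\}.
$$

Then $\kappa(p,q)=\frac32(r+1)\max\{p,p_*\}$. The exceptional set $H$ in the next statement is needed for finite batches.

**Proposition 1.** *Let $0<\Lambda<1$, and let $H\subset X$ be a Borel set with*

$$
\mu(H)\le\Lambda,\qquad\iint_{(X\setminus H)^2}k(z_x,z_{x'})_+^q\,d\mu\,d\mu\le\Lambda^{3(r+1)/2}.
$$

*Then $\operatorname{dist}_p\le C\Lambda^{1/\max\{p,p_*\}}$.*

*Proof.* We match the violations optimally, select a separated family of matched pairs, bound its size, and construct the admissible map.

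**1.** Let $\pi$ be the image of $\mu|_{X\setminus H}$ under $x\mapsto z_x$, and let $K$ be its compact support. We apply Kantorovich duality for a continuous cost on a compact space [16, Chapter 1]. It gives a measure $\gamma$ on $K\times K$ with both marginals $\pi$, and continuous functions $\phi_1,\phi_2$, such that

$$
k(z,z')\le\phi_1(z)+\phi_2(z'),\qquad\int k\,d\gamma=\int(\phi_1+\phi_2)\,d\pi .
$$

The kernel $k$ is symmetric and vanishes on the diagonal. Hence $\phi=(\phi_1+\phi_2)/2$ satisfies

$$
\phi\ge0,\qquad k(z,z')\le\phi(z)+\phi(z'),\quad\text{with equality on }\operatorname{supp}\gamma.\tag{8}
$$

Put $\lambda=\Lambda^{(r+1)/2}$. Steps 2 and 3 will show that

$$
I:=\int\min\{\phi,\Lambda\}^r\,d\pi\le C\lambda^2.\tag{9}
$$

**2.** For $\omega=(z_1,z_2)\in\operatorname{supp}\gamma$, define

$$
\eta(\omega)=\min\{k(\omega),\Lambda\},\qquad W(\omega)=\{z\in K:\ \max_ik(z_i,z)\ge\eta(\omega)/8\}.
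$$

By (8), $I\le\int\eta^r\,d\gamma$. Pairs with $\eta^r\le\lambda^2$ contribute at most $\lambda^2$ to this integral. Call any other pair *heavy* if $\pi(W(\omega))>\lambda\,\eta(\omega)^{r-q}$, and *light* otherwise.

Let $J(z)=\int k(z,z')_+^q\,d\pi(z')$. By assumption, $\int J\,d\pi\le\lambda^3$. A heavy pair satisfies

$$
\eta^r\le\lambda^{-1}\eta^q\,\pi(W(\omega))\le8^q\lambda^{-1}\big(J(z_1)+J(z_2)\big).
$$

Thus heavy pairs contribute at most $C\lambda^2$.

Now select light pairs successively. At stage $i$, choose a remaining light pair $\omega_i$ for which $\eta_i=\eta(\omega_i)$ is at least half the supremum over the remaining light pairs. Then discard all remaining light pairs $\omega$ with

$$
[c(\omega_i),c(\omega)]\le(\eta_i+\eta(\omega))/8,
$$

including $\omega_i$. The selected centers satisfy

$$
[c(\omega_i),c(\omega_j)]>(\eta_i+\eta_j)/8\qquad(i\ne j).\tag{10}
$$

They lie in a bounded set and $\eta_i>\lambda^{2/r}$, so the process stops after finitely many stages.

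A pair discarded at stage $i$ has $\eta\le2\eta_i$. By (6), one of its endpoints lies in $W_i=W(\omega_i)$. Since the marginals of $\gamma$ equal $\pi$, light pairs contribute at most $2^{r+1}\sum_i\eta_i^r\pi(W_i)$. The choice of $r$ gives $2r-q=(d+r)/2$. Setting

$$
\Sigma=\sum_i\eta_i^{(d+r)/2},
$$

we obtain

$$
\sum_i\eta_i^r\pi(W_i)\le\lambda\Sigma,\qquad I\le C(\lambda^2+\lambda\Sigma).\tag{11}
$$

**3.** We first move the centers away from $\partial X$. Fix a ball $B(x^\circ,\rho)\subset X$ and $0<\vartheta<1$ with $2M\vartheta\operatorname{diam}X\le1/16$. Define $c_i$ by replacing the first entry $\xi$ of $c(\omega_i)$ with

$$
\xi_i=\xi+\vartheta\eta_i(x^\circ-\xi).
$$

Then $B(\xi_i,\vartheta\rho\eta_i)\subset X$. The move changes the bracket with any point of $X\times B_M$ by at most $\eta_i/16$. Thus (10) and (5) give

$$
[c_i,c_j]>\frac{\eta_i+\eta_j}{16}\quad(i\neq j),\qquad[c_i,z]>\frac{\eta_i}{16}\quad(z\in K\setminus W_i).\tag{12}
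$$

By (8), we may apply (7) with $t=\phi(z)$. This gives

$$
-[c_i,z]\le2\phi(z)+k(\omega_i)\qquad(z\in K).\tag{13}
$$

On the family consisting of $K$ and the $c_i$, define

$$
\psi(c_i)=0,\qquad\psi(z)=2\phi(z)+\max\big(\{0\}\cup\{k(\omega_i):z\in W_i\}\big).
$$

The hypothesis of Lemma 1 holds for two points of $K$ by (1) and (8), and for all other pairs by (12) and (13). We obtain a bounded graph $A$ that contains every $c_i$ and satisfies $\Gamma_A\le\psi$ on $K$.

Apply Lemma 4 with $\tau_i=\eta_i/64$. We claim that

$$
\psi(z_x)\ge\tau_i\qquad\text{whenever }x\in X_i\text{ and }z_x\in K .
$$

For $z_x\in W_i$ this holds by the definition of $\psi$. Otherwise $[z_x,c_i]>4\tau_i$ by (12), and Lemma 4 forces $\Gamma_A(z_x)>\tau_i$.

Almost every $x\notin H$ has $z_x\in K$. The $X_i$ are disjoint, $\eta_i\le\Lambda$, and the density of $\mu$ is bounded below. Therefore

$$
\begin{aligned}
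\sum_i\eta_i^r|X_i|&\le C\Lambda^r\mu(H)+C\int\min\{\psi,\Lambda\}^r\,d\pi\\
&\le C\Big(\lambda^2+I+\sum_i\eta_i^r\pi(W_i)\Big)\le C(\lambda^2+\lambda\Sigma),
\end{aligned}
$$

where the last step uses (11). The Cauchy–Schwarz inequality and Lemma 4 now give

$$
\Sigma^2\le\Big(\sum_i\frac{\eta_i^d}{|X_i|}\Big)\Big(\sum_i\eta_i^r|X_i|\Big)\le C(\lambda^2+\lambda\Sigma).
$$

Since $\Sigma$ is finite, $\Sigma\le C\lambda$. Together with (11), this proves (9).

**4.** We construct a bounded graph $A_0$ with admissible selections and $\Gamma_{A_0}\le2\phi$ on $K$. In the monotone case, apply Lemma 1 to (8). In the convex case, put

$$
g_0(x)=\max_{z'=(x',y',s')\in K}\big(s'+y'\cdot(x-x')-\phi(z')\big),\qquad A_0=\partial g_0 .
$$

The function $g_0$ is convex and $M$-Lipschitz. For $z=(x,y,s)\in K$, (8) gives $g_0(x)\le s+\phi(z)$. Hence, for $(x',y')\in A_0$,

$$
y'\cdot(x-x')\le g_0(x)-g_0(x')\le2\phi(z)+y\cdot(x-x'),
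$$

which is the required bound.

For a selection $F$ of $A_0$, Lemma 2 and (9) yield

$$
\int|G-F|^{\max\{p_*,1\}}d\mu\le C\big(\Lambda+\mu(H)+\Lambda^{-r}I\big)\le C\Lambda .
$$

The assertion follows from Hölder's inequality if $p\le p_*$, and from $|G-F|\le2M$ otherwise. ∎

### 4.2 Stability and validation batch size

**Theorem 1.** *For $1\le p<\infty$ and $q\ge0$, every model satisfies*

$$
\operatorname{dist}_p\le C\,L_q^{1/\kappa(p,q)} .
$$

*In particular, $\operatorname{dist}_1\le CL_1^{1/(d+2)}$ and $\operatorname{dist}_2\le CL_1^{1/(d+5)}$.*

*Proof.* If $0<L_q<1$, apply Proposition 1 with $H=\emptyset$ and $\Lambda^{3(r+1)/2}=L_q$. If $L_q=0$, let $\Lambda\to0$. If $L_q\ge1$, take $F=0$. ∎

In practice the loss is evaluated on a finite batch. The next result concerns a batch drawn independently of the model.

**Theorem 2.** *If $\operatorname{dist}_p\ge\varepsilon$ and $n\ge C\varepsilon^{-\kappa(p,0)/2}$, then $n$ independent samples from $\mu$ contain a violation with probability at least $2/3$.*

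*Proof.* We use a standard second moment argument. Let $n\ge2$, and suppose that the batch contains no violation with probability greater than $1/3$. Put $n_0=\lfloor n/2\rfloor$ and

$$
H=\big\{x:\ \mu\{x':k(z_x,z_{x'})>0\}>4/n_0\big\}.
$$

Suppose $\mu(H)>4/n_0$. With probability at least $(1-e^{-4})^2>2/3$, the first $n_0$ samples contain a point of $H$ and the next $n_0$ contain a violating partner of that point. This is a contradiction, so $\mu(H)\le4/n_0$.

Let $\varrho$ be the probability that two independent samples lie outside $H$ and form a violation. Let $Z$ count such pairs in the batch. Then $\mathbb EZ=\binom n2\varrho$. Only pairs with a common sample are dependent, so

$$
\operatorname{Var}Z\le\mathbb EZ+n(n-1)(n-2)\frac4{n_0}\varrho\le17\,\mathbb EZ .
$$

Since $\mathbb P(Z=0)>1/3$, Chebyshev's inequality gives $\mathbb EZ\le51$. Hence $\varrho\le Cn^{-2}$.

As $4/(d+3)\le1$, Proposition 1 applies with $q=0$ and $\Lambda=C_1n^{-4/(d+3)}$ for a suitable constant $C_1$. It gives $\operatorname{dist}_p\le Cn^{-2/\kappa(p,0)}$, a bound that is trivial if $\Lambda\ge1$. The theorem follows by contraposition. ∎

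### 4.3 Optimality of the exponents

**Theorem 3.** *Let $1\le p<\infty$ and $q\ge0$, and let $\varepsilon>0$ be sufficiently small.*

1. *There is a model with $\operatorname{dist}_p\ge\varepsilon$ and $L_q\le C\varepsilon^{\kappa(p,q)}$.*
2. *Suppose a test observes $z_x$ at $n$ independent samples from $\mu$. Suppose it accepts each model $(\nabla g,g)$ with $g$ convex, and rejects each model with $\operatorname{dist}_p\ge\varepsilon$, with probability at least $2/3$. Then $n\ge C^{-1}\varepsilon^{-\kappa(p,0)/2}$.*

*Proof.* After a translation and dilation, assume $[0,1]^d\subset X$. We construct uniformly bounded models and bound their distance from all monotone maps. A fixed positive factor then gives any prescribed bound $M$.

**1.** Let $1/\delta$ be a large integer. We use two choices of parameters:

$$
\text{bulk: }(\theta,t)=(1,\delta),\qquad\text{layer: }(\theta,t)=(\delta^2,1).
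$$

In both, $\theta t^2=\delta^2$. Let $D=\operatorname{diag}(\theta t,\delta,\dots,\delta)$. Tile the slab $[0,\theta]\times[0,1]^{d-1}$ by cells $x^j+D[-\frac12,\frac12]^d$. Define

$$
g_*(x)=\tfrac12|x|^2+\varphi(x_1),\qquad\varphi''=\theta^{-1}\mathbf 1_{[0,\theta]},\qquad\varphi(0)=\varphi'(0)=0 .
$$

Then $g_*$ is convex, and $\nabla^2g_*\succeq\delta^2D^{-2}$ inside the slab.

Fix $\chi\in C_c^\infty((-\frac12,\frac12)^d)$ with $\|\nabla^2\chi\|\le1$ and $\chi(\xi)=c_0\xi_1$ on $[-\frac14,\frac14]^d$, for some $0<c_0<\frac12$. For any signs $\sigma_j=\pm1$, the function

$$
g_\sigma(x)=g_*(x)+\delta^2\sum_j\sigma_j\,\chi\big(D^{-1}(x-x^j)\big)
$$

is convex. Its values and gradient are bounded on $X$, uniformly in $\delta$.

Use the coordinates $\xi=D^{-1}(x-x^j)$ in each cell. Define the *altered model* as $(\nabla g_{-\sigma},g_{-\sigma})$ on the parts $|\xi_1|<\frac18$ of the cells, and as $(\nabla g_\sigma,g_\sigma)$ elsewhere.

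**2.** For $\xi\in[-\frac14,\frac14]^d$, the first component of the altered model is

$$
G_1=\text{const}+(1+\theta)t\,\xi_1\pm c_0t .
$$

It jumps down by $2c_0t$ across one of the two planes $\xi_1=\pm\frac18$. Take two points of this cube that are mirror images in that plane, at distance less than $c_0/4$ from it. Then $G_1$ decreases by at least $c_0t$ from the left point to the right one.

The first component of a monotone map cannot decrease in this direction. It therefore differs from $G_1$ by at least $c_0t/2$ on a fixed fraction of every cell. For all $\sigma$, we get

$$
\operatorname{dist}_p\ge C^{-1}t\,\theta^{1/p}.
$$

**3.** Consider two points that do not lie in a common cell. Their altered data agree with the data of some convex function $g_{\sigma'}$, so they do not form a violation. Within a cell, $g_*$ contributes nonpositively to $b$ and the bumps contribute at most $C\delta^2$. By (1), $k\le C\delta^2$ in both cases.

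Two independent samples lie in a common cell with probability $\varrho\le C\theta^2t\,\delta^{d-1}$, and thus $L_q\le C\delta^{2q}\varrho$. Up to constants, we have the following bounds.

| | $\operatorname{dist}_p$ at least | $\varrho$ at most | $L_q$ at most |
|---|---|---|---|
| bulk | $\delta$ | $\delta^d$ | $\delta^{d+2q}$ |
| layer | $\delta^{2/p}$ | $\delta^{d+3}$ | $\delta^{d+2q+3}$ |

Choose $\delta$ of order $\varepsilon$ in the first row and of order $\varepsilon^{p/2}$ in the second, so that $\operatorname{dist}_p\ge\varepsilon$. The two rows give the two entries of $\kappa(p,q)$. This proves the first assertion.

**4.** Choose the signs independently and uniformly. Given sample positions with no two in a common cell, the altered and unaltered data have the same law. The test separates the two laws by at least $1/3$, so $\binom n2\varrho\ge1/3$. The table now gives the second assertion. ∎

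For $q>0$, both $L_q$ and $\operatorname{dist}_p$ are continuous under bounded almost everywhere convergence. The first assertion therefore also holds within any class of networks that is dense in the continuous maps on $X$.

## 5 Consequences for neural network training

**Size of the loss.** For the loss of [2], the exponent changes at $p=2(d+2)/(d+5)<2$. Below this value, the worst defects are small oscillations spread over the domain. Above it, they are concentrated in a thin layer where the multiplier is steep. The mean squared error is always in the second regime, with the sharp bound $\operatorname{dist}_2^2\le CL_1^{2/(d+5)}$.

The following table evaluates this power at the validation losses in [2, Table 1]. It only indicates scales, since it ignores $C$ and the reported losses are empirical.

| Closure | $d$ | reported $L$ | $L^{2/(d+5)}$ | reported MSE of the multiplier |
|---|---|---|---|---|
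| $M_1$, 1D | 1 | $1.60\cdot10^{-14}$ | $2.5\cdot10^{-5}$ | $5.56\cdot10^{-6}$ |
| $M_2$, 1D | 2 | $1.38\cdot10^{-14}$ | $1.1\cdot10^{-4}$ | $2.56\cdot10^{-4}$ |
| $M_1$, 2D | 2 | $5.31\cdot10^{-16}$ | $4.3\cdot10^{-5}$ | $4.54\cdot10^{-5}$ |

Since $\nabla h$ is monotone, the regression error also bounds $\operatorname{dist}_2^2$. On this scale, the very small reported losses certify about as much as the regression errors already do. If the sampled region is not convex, the theorems apply on each convex body inside it on which the density is bounded above and below.

**Convex entropies.** For $d\ge2$, the monotonicity loss cannot certify that $G$ is close to a gradient. If $S\ne0$ is skew-symmetric, then $\nabla h(x)+Sx$ has zero loss and constant nonzero curl, so it has positive $L^1$ distance from all gradients. The convexity loss removes this defect at the price of one scalar output. By Theorems 1–3, neither the exponents nor the order of the batch size change. These are $L^p$ statements, and they do not imply hyperbolicity of the system closed by $G$ itself.

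## 6 Summary and Conclusion

We have determined how much the pairwise monotonicity loss reveals about a bounded map. The $L^p$ distance to monotone maps is at most $CL_q^{1/\kappa(p,q)}$, where

$$
\kappa(p,q)=\max\{d+2q,\ p(d+2q+3)/2\},
$$

and no better exponent is possible. A validation batch of order $\varepsilon^{-\kappa(p,0)/2}$ detects distance $\varepsilon$, and no test based on independent samples does better. The same statements hold for convex entropies when violations of the tangent plane inequality are penalized. The dependence of the constants on the dimension, and on the multiplier bound as $X$ approaches the boundary of the realizable set, is left for further study.
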